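\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{Generalization error bounds for autoregressive models\\ of nearly linear order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the truncated squared-error risk of order-$p$ autoregressions fitted to $n$ observations of any stationary $\beta$-mixing process. If $m$ is the mixing lag, the risk exceeds the mean squared training residual by at most $\sqrt{pm/n}$, up to logarithms, uniformly in the coefficients. No moment, spectral or stability condition is needed. Earlier bounds in this generality were exponential in $p$ or of order $\sqrt{p(p+m)/n}$. For geometrically mixing data, the largest order that can be certified thus rises from about $\sqrt n$ to nearly $n$. The new rate is optimal up to logarithms, even among stationary models.
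\end{abstract}

\section{Introduction}

A forecaster has seen $X_1,\dots,X_n$ from a real-valued stationary sequence $X=(X_t)_{t\in\mathbb Z}$ and wants to predict later values. An autoregressive model of order $p$, or AR$(p)$, predicts $X_t$ by $\sum_{j=1}^p\phi_jX_{t-j}$. Its error is the output of the filter $a=(1,-\phi_1,\dots,-\phi_p)$, where for any $a\in\R^{p+1}$ we write $e_t(a)=\sum_{j=0}^pa_jX_{t-j}$. The risk under squared loss truncated at $M$, and the training error which least squares minimizes, are
\[
R_M(a)=\E\min\{M,e_0(a)^2\},\qquad
\Rh(a)=\frac1{n-p}\sum_{t=p+1}^ne_t(a)^2 .
\]
The risk of a fitted model is the function $R_M$ evaluated at the fitted coefficients. Training error tends to understate it. A generalization bound says by how much, with high probability, and without supposing that the model is correct. Our question is how fast this correction must grow with $p$.

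Most bounds for dependent data use the blocking method of \citet{Yu}, which \citet{Meir} applied to forecasting and \citet{MR} combined with Rademacher complexity. Let $m$ be a lag beyond which the process is nearly independent. \citet{MSS11} restricted $\phi$ to the stability domain, where the fitted model is stationary, and bounded the risk in terms of the vertices of that domain's convex hull. The vertices are exponentially large in $p$, so even for white noise the bound is informative only when $p=O(\log n)$. The same authors later used VC dimension instead \citep{MSS17}. Each loss involves $p+1$ consecutive observations, so their blocks have length $p+m$. With dimension of order $p$ and about $n/(p+m)$ blocks, the correction is of order
\begin{equation}\label{eq:old}
\sqrt{p(p+m)/n}
\end{equation}
up to logarithms. This is the best rate we know of under mixing alone. It pays for the order twice, and it requires $n\gg p^2$ even for independent observations.

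Other general results \citep{KM,ACN} also wait for the losses to decouple, which can take $p$ steps. \citet{Ziemann} remove the block length from the leading term of the excess risk of least squares, under moment conditions. They still require $n$ to exceed the dimension times the block length, which here is again $p^2$. Spectral methods can treat long lags more efficiently, but under further assumptions, such as Gaussian data with a well-conditioned spectrum \citep{GZ,BM}, or moment and physical-dependence conditions \citep{XW}.

We show that, under the assumptions of \citet{MSS11} on the data, \eqref{eq:old} can be replaced by $\sqrt{pm/n}$, and that this rate is optimal up to logarithms. The reason is that a mixing process behaves like a sum of signals of length $O(m)$, and $O(m)$ frequencies control the spectra of all such signals. The work lies in making this precise when the process has no moments and no representation by independent innovations.

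One qualification should be made at the outset. Our bound uses the ordinary training error $\Rh$, which equals the truncated training error when no squared residual exceeds $M$. We also give a bound in terms of the truncated training error, but it contains the number of stretches on which truncation occurs. When there are many of these, \eqref{eq:old} may be better.

Section~\ref{sec:prelim} collects facts about mixing and random matrices. Section~\ref{sec:results} states and proves the upper and lower bounds. Section~\ref{sec:app} applies them to order selection, and Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We need a measure of serial dependence and a way of comparing quadratic forms. Throughout, $C$ and $c$ are positive universal constants which may change from line to line. We put $h(s)=\min\{1,s\}$. On $[0,\infty)$ this function is concave and subadditive, and $h(ts)\le t\,h(s)$ for $t\ge1$.

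\subsection{Time series}

The distance between two laws always means total variation, $\sup_E|P(E)-P'(E)|$.

\begin{definition}[$\beta$-mixing]
For random elements $U,V$, let $\beta(U,V)$ be the distance between their joint law and the product of their marginals. For a strictly stationary sequence $X$, let $\beta(m)=\beta\big((X_t)_{t\le0},(X_t)_{t\ge m}\big)$.
\end{definition}

Equivalently, $\beta(U,V)$ is the expected distance between the conditional law of $V$ given $U$ and the law of $V$. We use three standard consequences of the triangle inequality.
\begin{itemize}
\item[(F1)] If each of $r$ stretches of $X$ starts at least $m$ steps after the previous one ends, their joint law is within $(r-1)\beta(m)$ of the product of their laws \citep{Yu}.
\item[(F2)] If two laws of $(U,V)$ are within $\delta$, their conditional laws of $V$ given $U$ are within $2\delta$ on average over $U$.
\item[(F3)] If the law of $(U,V)$ is within $\delta$ of some product law, then $\beta(U,V)\le3\delta$.
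\end{itemize}

\subsection{Gram matrices of independent blocks}

For a sequence $x$ and a finite set of times $H$, define the Gram matrix $A_H(x)$ by
\[
a^\top A_H(x)a=\sum_{t\in H}\Big(\sum_{j=0}^pa_jx_{t-j}\Big)^2 .
\]
In the positive semidefinite order, $A_H(x\pm y)\preceq2A_H(x)+2A_H(y)$. For $A\succeq0$ and $T\succ0$, let $|A|_T$ be the least $z$ with $A\preceq zT$.

Lower bounds on sums of Gram matrices need no tail conditions, because large summands can be shrunk; compare \citet{Oliveira} and \citet{Minsker}. We use this idea in the following form.

\begin{lemma}\label{lem:matrix}
Let $A_1,\dots,A_K$ be independent copies of a random $d\times d$ matrix $A\succeq0$. Fix $T\succ0$ and $\Lambda>0$. Put $W=1/(1+|A|_T)$, and define $W_j$ likewise. With probability at least $1-2de^{-\Lambda}$, for all $J\subseteq\{1,\dots,K\}$,
\[
\sum_{j\notin J}A_j\succeq K\,\E\Big[\frac{W+W^2}{2}A\Big]-(\Lambda+|J|)T,
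\qquad
\sum_{j=1}^KW_jA_j\preceq2K\,\E[WA]+\Lambda T .
\]
\end{lemma}

\begin{proof}
By a change of basis take $T=I$. For a fixed symmetric $H$ and a bounded random symmetric $Y$, Corollary 3.3 of \citet{Tropp} states that $\E\tr e^{H+Y}\le\tr e^{H+\log\E e^Y}$. For independent copies $Y_j$, iteration gives $\E\tr\exp(\sum_jY_j-K\log\E e^Y)\le d$. Hence, with probability at least $1-de^{-\Lambda}$,
\[
\sum_jY_j\preceq K\log\E e^Y+\Lambda I\preceq K(\E e^Y-I)+\Lambda I .
\]
Apply this with $Y=\pm WA$. Since $0\preceq WA\preceq(1-W)I$, we have $e^{WA}\preceq I+2WA$ and $e^{-WA}\preceq I-WA+\frac12(WA)^2\preceq I-\frac12(W+W^2)A$. Finally, $\sum_{j\notin J}A_j\succeq\sum_jW_jA_j-|J|I$.
\end{proof}

Note that $(W+W^2)/2$ is at least $W/2$ and at least $W^2$.

\section{Results}\label{sec:results}

The main theorem allows some stretches of the sample, such as those hit by outliers, to be discarded after the fact. For a set of times $B$, let
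\[
\Rh^B(a)=\frac1{n-p}\sum_{p<t\le n,\ t\notin B}e_t(a)^2 .
\]

\begin{theorem}\label{thm:main}
Let $X$ be strictly stationary. Let $p,m\ge1$, $n\ge p+2$ and $\eta\in(0,1)$ satisfy $(n/m)\beta(m)\le\eta$. Put
\[
S=\min\{p,\ m\log^2n\},\qquad
\varepsilon_k=C\,\frac{(p+m)S}{n}\Big(k+\log\frac n\eta\Big).
\]
With probability at least $1-\eta$,
\begin{equation}\label{eq:main}
R_M(a)\le\Rh^B(a)+\sqrt{M\varepsilon_k\Rh^B(a)}+M\varepsilon_k
\end{equation}
simultaneously for all $a\in\R^{p+1}$, all $M>0$, all integers $k\ge0$, and all sets $B$ covered by $k$ intervals of $p+m$ consecutive times.
\end{theorem}

The basic case is $k=0$, where $\Rh^B=\Rh$. Since $(p+m)S\le2pm\log^2n$,
\[
\varepsilon_0\le C\,\frac{pm\log^2n\,\log(n/\eta)}{n}.
\]
The hypothesis of \citet[Theorem 3.1]{MSS11}, that $n=2\mu m$ and $\eta>4(\mu-1)\beta(m)$, implies our mixing condition whenever $\mu\ge2$. The next statement puts the same loss on both sides.

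\begin{corollary}\label{cor}
On the event of Theorem~\ref{thm:main}, the following hold for every $a$.
\begin{itemize}
\item[(i)] If the training times with $e_t(a)^2>M$ are covered by $k$ intervals of length $p+m$, then
\[
R_M(a)\le\frac1{n-p}\sum_{t=p+1}^n\min\{M,e_t(a)^2\}+2M\sqrt{\varepsilon_k}.
\]
\item[(ii)] Let $R_\infty(a)=\E e_0(a)^2$. If $\E e_0(a)^4\le\kappa R_\infty(a)^2<\infty$ and $\kappa\varepsilon_0\le1/6$, then $R_\infty(a)\le3\Rh(a)$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), take $B$ to be those times. Then $\Rh^B$ is at most the truncated training error, which is at most $M$, and the claim is trivial if $\varepsilon_k>1$. For (ii), assume $R_\infty>0$ and take $M=\kappa R_\infty$. From $(s-M)_+\le s^2/(4M)$ we get $\frac34R_\infty\le R_M\le\frac32(\Rh+M\varepsilon_0)\le\frac32\Rh+\frac14R_\infty$.
\end{proof}

The product $pm$ cannot be reduced by more than logarithmic factors, even if the fitted model must be stationary. Recall that $\phi$ lies in the stability domain when $1-\sum_j\phi_jz^j$ has no zero in the closed unit disk.

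\begin{theorem}\label{thm:lower}
Let $p,m\ge1$, $M>0$ and $n\ge Cpm$. There is a bounded stationary process with $\beta(m)=0$ for which the following has probability at least $c$. Some $a=(1,-\phi)$, with $\phi$ in the stability domain, has $e_t(a)^2\le M$ for all $p<t\le n$, and
\[
R_M(a)\ge\Rh(a)+\frac{cM}{\log^2n}\sqrt{\frac{pm}{n}} .
\]
\end{theorem}

\subsection{Proof components}

We too use blocks longer than $p$. Set
\[
b=4(p+m),\qquad K=2\Big\lfloor\frac{n-p}{4b}\Big\rfloor,\qquad A(x)=A_{\{1,\dots,b\}}(x).
\]
If $n<16b$ then $\varepsilon_k\ge1$ and there is nothing to prove. So assume $n\ge16b$, which gives $n/(4b)\le K\le n/(2b)$. Call $\theta$ \emph{admissible} if $1/K\le\theta\le c_0/S$, where $c_0<1$ is a small universal constant. Since $\beta(m)\le m/n$, an admissible $\theta$ satisfies
\begin{equation}\label{eq:small}
(b/m)\beta(m)\le b/n\le\theta .
\end{equation}

The next proposition carries the argument. It provides a reference matrix which is large compared with one block but small compared with the whole sample. In effect it replaces the dimension $p$ by $S$.

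\begin{proposition}\label{prop}
For each admissible $\theta$ and each $\lambda>0$ there is a nonrandom $T\succ0$ with the following properties.
\begin{itemize}
\item[(a)] $\E h(|A(X)|_T)\le CS\theta$.
\item[(b)] Let $A_1,\dots,A_K$ be independent copies of $A(X)$, let $G_J=\sum_{j\notin J}A_j$, and let $\Lambda\ge1$. With probability at least $1-Cbe^{-\Lambda}$,
\[
K\theta T\preceq CG_J+\lambda I\quad\text{for all $J$ with }\Lambda+|J|\le c_1K\theta .
\]
\end{itemize}
Here $c_1\in(0,1/2]$ is universal.
\end{proposition}

\subsubsection{Short signals control the tails}

The first tool is a volumetric spanner \citep{HK}. We include the determinant-maximization proof, which is that of \citet{BMV}.

\begin{lemma}\label{lem:span}
A finite nonempty set $\mathcal V\subset\mathbb C^d$ contains $v_1,\dots,v_{2d}$, with repetitions allowed, such that $|v^*y|^2\le\sum_i|v_i^*y|^2$ for all $v\in\mathcal V$ and $y\in\mathbb C^d$.
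\end{lemma}

\begin{proof}
Work in the span of $\mathcal V$, and choose the $v_i$ to maximize the determinant of $\Gamma=\sum_iv_iv_i^*$. Given $v\in\mathcal V$, put $\Gamma'=\Gamma+vv^*$. Removing one of the $2d+1$ vectors, say $u$, multiplies $\det\Gamma'$ by $1-u^*\Gamma'^{-1}u$. The numbers $u^*\Gamma'^{-1}u$ sum to at most $d$, and by maximality the one for $v$ is smallest. So $v^*\Gamma'^{-1}v\le1/2$, which is equivalent to $v^*\Gamma^{-1}v\le1$. Now apply Cauchy--Schwarz.
\end{proof}

The second tool adapts the stopping-time argument of \citet{HJ}; see \citet{Nagaev} for a version under uniform mixing. Ordinary partial sums will not serve here, because adjacent terms may be huge and cancel. We instead end each partial sum with a correction which makes it as small as possible.

Divide the coordinates of $y\in\R^{Nm}$ into $N$ consecutive \emph{cells} of length $m$. Write $y_{<k}$ and $y_{>k}$ for the parts before and after cell $k$.

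\begin{lemma}\label{lem:tail}
Let $Y\in\R^{Nm}$ have the same law as $-Y$, and let $\gamma=\sum_{k=1}^N\beta(Y_{<k},Y_{>k})$. Let $\|\cdot\|$ be the seminorm of a positive semidefinite quadratic form. Let $\mathcal G$ be a finite set of linear maps $g:\R^{Nm}\to\mathbb C$ such that $|g(y)|\le\|y\|$ whenever $y$ is supported on two adjacent cells. Suppose $x>0$ satisfies
\[
\P(\|Y\|>x)+\max_{g\in\mathcal G}\P(|g(Y)|>x)+\gamma\le1/12 .
\]
Then, for every integer $j\ge1$,
\[
\P\Big(\max_{g\in\mathcal G}|g(Y)|>10jx\Big)\le12\big(\P(\|Y\|>x)+\gamma\big)+|\mathcal G|2^{-j}.
\]
\end{lemma}

\begin{proof}
Add empty cells numbered $0$ and $N+1$. Let $t_k$ be the distance between the conditional law of $Y_{>k}$ given $Y_{<k}$ and its marginal law, so that $\sum_k\E t_k=\gamma$. For a closed convex set $\mathcal K$ we claim that
\begin{equation}\label{eq:close}
\P(Y\notin\mathcal K\mid Y_{<k})+t_k<\tfrac12
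\quad\Longrightarrow\quad(Y_{<k},y,0)\in\mathcal K\text{ for some }y .
\end{equation}
Indeed, consider the set of $z$ such that $(Y_{<k},y,z)\in\mathcal K$ for some $y$. It has probability greater than $1/2$ under the marginal law of $Y_{>k}$. That law is symmetric, so the set contains a pair $z,-z$. Averaging the two corresponding points of $\mathcal K$ proves \eqref{eq:close}. The same holds with time reversed.

Call $k$ \emph{regular} if $\P(\|Y\|>x\mid Y_{<k})+t_k\le1/6$. By Doob's and Markov's inequalities, all of $0,\dots,N+1$ are regular except with probability at most $12(\P(\|Y\|>x)+\gamma)$. Let $L_k=(Y_{<k},y,0)$, where $y$ minimizes the seminorm and is chosen linearly in $Y_{<k}$. Then $L_0=0$ and $L_{N+1}=Y$. By \eqref{eq:close}, $\|L_k\|\le x$ at regular $k$.

Fix $g\in\mathcal G$. The difference $L_k-L_{k-1}$ is supported on two adjacent cells, so
\begin{equation}\label{eq:step}
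|g(L_k)-g(L_{k-1})|\le2x\quad\text{if $k-1$ and $k$ are regular.}
\end{equation}
Apply the reversed form of \eqref{eq:close} to $\mathcal K=\{u:\|u\|\le x,\ |g(u)|\le x\}$. By Markov's inequality, with probability at least $5/6$ this set contains a vector $L'_k=(0,y',Y_{>k})$. Whether it does depends only on $Y_{>k}$. If it does and $\|Y\|\le x$, then at regular $k$ the vector $Y-L_k-L'_k$ is supported on cell $k$ and has seminorm at most $3x$. Therefore
\begin{equation}\label{eq:rest}
\P\big(|g(Y)-g(L_k)|>4x\mid Y_{<k}\big)\le\P(\|Y\|>x\mid Y_{<k})+t_k+\tfrac16\le\tfrac13
\quad\text{at regular }k .
\end{equation}

For $i\ge0$, let $\tau_i$ be the first $k$ such that $0,\dots,k$ are regular and $|g(L_k)|>10ix$, with $\tau_i=\infty$ if there is none. These are stopping times for the filtration $\sigma(Y_{<k})$. By \eqref{eq:step}, $|g(L_{\tau_i})|\le10ix+2x$ when $\tau_i<\infty$. Using \eqref{eq:rest} first at $\tau_{i+1}$ and then at $\tau_i$ gives
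\[
\tfrac23\P(\tau_{i+1}<\infty)\le\P\big(\tau_i<\infty,\ |g(Y)|>10ix+6x\big)\le\tfrac13\P(\tau_i<\infty).
\]
So $\P(\tau_j<\infty)\le2^{-j}$. If every $k$ is regular and $|g(Y)|>10jx$, then $\tau_j<\infty$. Regularity does not depend on $g$, so a union bound finishes the proof.
\end{proof}

\subsubsection{Mixing controls the periodogram}

Edge effects prevent $A(X)$ from being diagonal in the Fourier basis, and without moments they cannot be neglected. We remove them by subtracting two sequences which agree outside a window.

Let $\xi=X-X'$, where $X'$ is an independent copy of $X$. This process is stationary and symmetric, with mixing coefficient at most $2\beta(m)$. Let $D=Nm$ be the multiple of $m$ in $[2p+3m,2p+4m)$, and let $O=(\xi_t:t\notin\{1,\dots,D\})$. Let $\tilde\xi$ be a conditionally independent copy of $\xi$ given $O$. Then
\[
\Delta=\xi-\tilde\xi
\]
vanishes outside $\{1,\dots,D\}$, and we identify such sequences with vectors in $\R^D$. Cells $2,\dots,N-1$ form the \emph{core} of a vector.

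Let $\Omega=\{2\pi l/D:0\le l<D\}$. For $y\in\R^D$ and $a\in\R^{p+1}$ write $\hat y(\omega)=D^{-1/2}\sum_ty_te^{-\ii\omega t}$ and $\hat a(\omega)=\sum_ja_je^{-\ii\omega j}$. With $H=\{p+m+1,\dots,2p+2m\}$,
\begin{equation}\label{eq:parseval}
a^\top A_H(y)a\le\sum_{\omega\in\Omega}|\hat a(\omega)|^2|\hat y(\omega)|^2\le2a^\top A(y)a .
\end{equation}
To see this, note that the middle term is the squared norm of the circular convolution of $a$ and $y$. The ordinary convolution is supported on $\{1,\dots,D+p\}\subseteq\{1,\dots,b\}$. The circular one agrees with it on $H$, and is obtained by folding it modulo $D$, with at most two terms per residue. Note also that $A_H(y)$ depends only on the core of $y$.

For levels $f\in(0,\infty)^\Omega$, define $T_f$ by $a^\top T_fa=\sum_\omega f_\omega|\hat a(\omega)|^2$. It is positive definite, because $\sum_\omega|\hat a(\omega)|^2=D|a|^2$. The next lemma passes from one frequency at a time to all filters at once.

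\begin{lemma}\label{lem:period}
Let $\theta\le1$ satisfy \eqref{eq:small}. Let $w=w(O)\in[0,1]$ have $\E w\ge1/2$, and suppose that $\E[w\,h(|\hat\Delta(\omega)|^2/f_\omega)]\le4\theta$ for every $\omega\in\Omega$. Then
\[
\E h(|A(\xi)|_{T_f})\le C_2\,\theta m\log^2n
\]
for a universal constant $C_2$.
\end{lemma}

\begin{proof}
\emph{Conditioning on $O$.} Let $\Q$ have density $w/\E w\le2$ with respect to $\P$. Conditional laws given $O$ are the same under $\Q$ and $\P$, and that of $\Delta$ is symmetric. Let $\gamma(O)$ be the quantity $\gamma$ of Lemma~\ref{lem:tail} for this conditional law.

The whole past of $\xi$ before cell $k$ and its whole future after cell $k$ are within $2\beta(m)$ of independent. If they were exactly independent, then $\xi_{<k}$ and $\xi_{>k}$ would be independent given $O$, since $O$ consists of a part of that past and a part of that future. Apply (F2) to each of the two conditionally independent copies, and then apply (F3). This gives $\E\gamma(O)\le CN\beta(m)$.

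Let $\xi'$ be an independent copy of $\xi$, and let $\nu$ be the law of the core of $\xi-\xi'$. Let $\kappa(O)$ be the distance between $\nu$ and the conditional law of the core of $\Delta$. By (F1) and (F2), $\E\kappa(O)\le C\beta(m)$. With \eqref{eq:small} we obtain
\begin{equation}\label{eq:errors}
\E_\Q[\gamma(O)+\kappa(O)]\le C\theta .
\end{equation}

\emph{Choosing the seminorm.} Put $g_\omega(y)=\hat y(\omega)/\sqrt{f_\omega}$. Call $y$ \emph{short} if it is supported on two cyclically adjacent cells, so that cells $N$ and $1$ count as adjacent. For short $y$, $|g_\omega(y)|$ is the modulus of a linear form in the $2m$ entries of those cells. The form does not depend on their position, since a cyclic shift changes only the phase of $\hat y(\omega)$. Lemma~\ref{lem:span} therefore gives $\omega_1,\dots,\omega_{4m}$ such that
\[
|g_\omega(y)|^2\le\|y\|^2:=\sum_{i=1}^{4m}|g_{\omega_i}(y)|^2
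\quad\text{for all $\omega$ and all short $y$.}
\]
By hypothesis and subadditivity,
\begin{equation}\label{eq:moments}
\E_\Q h(|g_\omega(\Delta)|^2)\le8\theta,\qquad\E_\Q h(\|\Delta\|^2)\le32m\theta .
\end{equation}

\emph{Applying Lemma~\ref{lem:tail}.} Fix $x>0$ with $C_1m\theta\le x^2\le1$, where $C_1$ is a large constant. Let $E_\omega$ be the set of cores of vectors $u$ with $\|u\|\le x$ and $|g_\omega(u)|\le x$. By \eqref{eq:errors} and \eqref{eq:moments},
\[
\nu(E_\omega^c)\le40m\theta/x^2+C\theta\le1/24 .
\]
If $\Delta$ has the same core as such a $u$, then $\Delta-u$ is short. If also $\|\Delta\|\le x$, it follows that $|g_\omega(\Delta)|\le3x$. Writing $\rho(O)=\P(\|\Delta\|>x\mid O)$, we conclude that
\[
\max_\omega\P(|g_\omega(\Delta)|>3x\mid O)\le\rho(O)+\kappa(O)+1/24 .
\]
Hence Lemma~\ref{lem:tail} applies conditionally, at level $3x$, whenever $2\rho+\kappa+\gamma\le1/24$. Let $V=\max_\omega|g_\omega(\Delta)|^2$ and $j=\lceil\log_2n\rceil$. Almost surely,
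\[
\P(V>900j^2x^2\mid O)\le24(2\rho+\kappa+\gamma)+D/n ,
\]
since the right side exceeds one when the lemma does not apply. Averaging over $O$ yields
\[
\Q(V>900j^2x^2)\le48\,\Q(\|\Delta\|>x)+C\theta .
\]
Insert this in $\E_\Q h(V)=\int_0^1\Q(V>s)\,ds$, bounding the integrand by one for $s<900j^2C_1m\theta$. By \eqref{eq:moments},
\[
\E_\Q h(V)\le Cj^2m\theta+48\,\E_\Q h(900j^2\|\Delta\|^2)\le Cj^2m\theta .
\]

\emph{Returning to $\xi$.} By \eqref{eq:parseval}, $|A_H(\Delta)|_{T_f}\le V$. The left side depends only on the core, so \eqref{eq:errors} gives $\E h(|A_H(\xi-\xi')|_{T_f})\le Cj^2m\theta$. The processes $\xi\pm\xi'$ have the same law, and $A_H(\xi)\preceq A_H(\xi-\xi')+A_H(\xi+\xi')$. Finally, $A(\xi)$ is a sum of four matrices, each distributed as $A_H(\xi)$. Subadditivity completes the proof.
\end{proof}

We now lower the levels as far as Lemma~\ref{lem:period} permits. Define
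\[
W_f(x)=\frac1{1+|A(x)|_{T_f}},\qquad
F_\omega(f)=\E\Big[W_f(\tilde\xi)\,h\big(|\hat\Delta(\omega)|^2/f_\omega\big)\Big].
\]
The weight discounts outcomes on which the unobserved sequence $\tilde\xi$ is large.

\begin{lemma}\label{lem:levels}
Suppose $S=m\log^2n$, $\theta$ is admissible, and $\lambda'>0$. There is $f\in[\lambda',\infty)^\Omega$ such that $\E h(|A(\xi)|_{T_f})\le C_2S\theta$ and, for each $\omega$, either $F_\omega(f)=\theta$ or $f_\omega=\lambda'$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of $f\in[\lambda',\infty)^\Omega$ with $\E W_f(\xi)\ge1/2$ and $F_\omega(f)\le\theta$ for all $\omega$. By dominated convergence these expectations are continuous in $f$, and $\mathcal C$ contains every large constant vector. So some $f\in\mathcal C$ minimizes $\sum_\omega f_\omega$.

Put $w=\E[W_f(\tilde\xi)\mid O]$. Let $\xi^\circ$ be a third conditionally independent copy given $O$, and put $\Delta^\circ=\xi^\circ-\tilde\xi$. Given $O$, the vector $\Delta-\Delta^\circ=\xi-\xi^\circ$ is distributed as $\Delta$ and is independent of $\tilde\xi$. Hence
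\[
\E\big[w\,h(|\hat\Delta(\omega)|^2/f_\omega)\big]
=\E\big[W_f(\tilde\xi)\,h(|\hat\Delta(\omega)-\hat\Delta^\circ(\omega)|^2/f_\omega)\big]\le4F_\omega(f)\le4\theta .
\]
Lemma~\ref{lem:period} gives the first claim. It also gives $\E W_f(\xi)\ge1-C_2c_0\ge3/4$ when $c_0$ is small.

Suppose $F_\omega(f)<\theta$ and $f_\omega>\lambda'$. A small decrease of $f_\omega$ preserves these two inequalities and $\E W_f\ge1/2$. It cannot increase $W_f$ at any point, so it cannot increase any other $F_{\omega'}$. This contradicts minimality.
\end{proof}

\subsubsection{The reference matrix}

\begin{proof}[Proof of Proposition~\ref{prop}]
Write $A=A(X)$ and $u=\Lambda+|J|$. Once $T$ is defined, let $W=1/(1+|A|_T)$. The number $\lambda'>0$ is chosen small in terms of $\lambda$ and $n$.

\emph{The case $S=p$.} We use a regularized form of the scatter equation of \citet{Maronna}. The map
\[
\Psi(T)=\lambda'I+\theta^{-1}\E\frac{A}{1+\tr(T^{-1}A)}
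\]
is continuous and order preserving on positive definite matrices. By dominated convergence, $\Psi(tI)\preceq tI$ for large $t$. The iterates from $tI$ thus decrease to a fixed point $T\succeq\lambda'I$. Put $Z=\tr(T^{-1}A)\ge|A|_T$. Multiplying $T=\Psi(T)$ by $T^{-1}$ and taking traces gives $\E[Z/(1+Z)]\le\theta(p+1)$, which proves (a). Also $\E[WA]\succeq\theta(T-\lambda'I)$, so Lemma~\ref{lem:matrix} gives $G_J\succeq\frac12K\theta(T-\lambda'I)-uT$. This proves (b).

\emph{The case $S=m\log^2n$.} Take $f$ from Lemma~\ref{lem:levels}. We first show that the sample dominates $T_f$. Realize $A_j$ as $A(X^{(j)})$ for independent copies $X^{(j)}$ of $X$. For $i\le K'=K/2$, put $\xi_i=X^{(2i-1)}-X^{(2i)}$. Generate $\tilde\xi_i$ and $\Delta_i$ as above, independently over $i$, and put $\tilde W_i=W_f(\tilde\xi_i)$. Let $J'$ index the pairs which meet $J$. Then $|J'|\le|J|$ and
\[
G':=\sum_{i\notin J'}A(\xi_i)\preceq2G_J .
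\]
The applications of Lemma~\ref{lem:matrix} that follow hold together, for all $J$, with probability at least $1-Cbe^{-\Lambda}$.

The matrices $A(\tilde\xi_i)$ and $A(\xi_i)$ have the same law. Applying the upper bound of Lemma~\ref{lem:matrix} to the former and the lower bound to the latter gives
\[
\sum_i\tilde W_iA(\tilde\xi_i)\preceq2K'\E[W_f(\xi)A(\xi)]+uT_f\preceq4G'+5uT_f .
\]
Since $\tilde W_iA(\Delta_i)\preceq2A(\xi_i)+2\tilde W_iA(\tilde\xi_i)$, it follows that
\begin{equation}\label{eq:ghost}
\sum_{i\notin J'}\tilde W_iA(\Delta_i)\preceq20G_J+10uT_f .
\end{equation}
On the other hand, for every $\omega$,
\[
\sum_{i\notin J'}\tilde W_i|\hat\Delta_i(\omega)|^2\ge(K'\theta/4-u)f_\omega-K\lambda' .
\]
If $f_\omega=\lambda'$, this holds because the right side is negative. Otherwise it follows from Lemma~\ref{lem:matrix}, with $d=1$ and $T=1$, applied to the variables $\tilde W_ih(|\hat\Delta_i(\omega)|^2/f_\omega)\in[0,1]$, which have mean $\theta$. Multiply by $|\hat a(\omega)|^2$, sum over $\omega$, and use \eqref{eq:parseval} and \eqref{eq:ghost}. For $u\le c_1K\theta$ with $c_1$ small, we get
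\begin{equation}\label{eq:Tf}
K\theta T_f\preceq CG_J+CKD\lambda'I .
\end{equation}

It remains to undo the symmetrization. By Fubini's theorem there is a fixed sequence $x^*$ such that $Z=|A(X-x^*)|_{T_f}$ has $\E h(Z)\le C_2S\theta$. Set
\[
T=T_f+\frac{A(x^*)}{S\theta}.
\]
Then $|A|_T\le2Z+2S\theta$, which proves (a).

For small $c_0$, the event $Z\le2C_2S\theta$ has probability at least $1/2$, and $W\ge1/2$ on it. On this event
\[
A(x^*)\preceq2A+2ZT_f\preceq4WA+4C_2S\theta T_f .
\]
Averaging over the event gives $A(x^*)\preceq8\E[WA]+4C_2S\theta T_f$. As $S\ge1$, we obtain $\theta T\preceq C\theta T_f+8\E[WA]$. Lemma~\ref{lem:matrix} gives $K\E[WA]\preceq2G_J+2uT$. Together with \eqref{eq:Tf},
\[
K\theta T\preceq CG_J+16uT+CKD\lambda'I .
\]
For small $c_1$ the term $16uT$ is absorbed on the left, and (b) follows.
\end{proof}

\subsubsection{From the reference matrix to the risk}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
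Replacing $a$ by $a/\sqrt M$ reduces the theorem to $M=1$. Cut $\{p+1,\dots,p+2Kb\}$ into $2K$ consecutive blocks of length $b$, with Gram matrices $A_1,\dots,A_{2K}$. The observations used by two blocks of the same parity are more than $b-p\ge m$ steps apart. By (F1), we may treat each parity class as an independent sample, at a total cost in probability of $2K\beta(m)\le\eta/4$.

Fix $\lambda>0$ and let $\Lambda=C\log(n/\eta)$. Consider the admissible numbers of the form $\theta=2^i/K$, of which there are at most $n$. For each one, take $T$ from Proposition~\ref{prop}. Apply part (b) to the odd blocks, and Lemma~\ref{lem:matrix} to each parity class. All these conclusions hold together with probability at least $1-\eta$, and we work on that event.

Fix $a$, $k$ and $B$. Let $G$ be the sum of the Gram matrices of the blocks which avoid $B$. At most $2k$ blocks are omitted; put $u=\Lambda+2k$. Since $n-p\le2Kb+4b$,
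\[
\frac{a^\top Ga}{2Kb}\le(1+2/K)\Rh^B(a).
\]
For each $\theta$ in the grid with $u\le c_1K\theta$, writing $A=A(X)$ and $W=1/(1+|A|_T)$, we have
\[
2K\,\E[W^2A]\preceq G+2uT\preceq\Big(1+\frac{Cu}{K\theta}\Big)G+\lambda I .
\]
By stationarity and concavity, $R_1(a)\le\E h(a^\top Aa/b)$. Moreover $h(s)\le W^2s+(1-W^2)$ and $1-W^2\le2h(|A|_T)$. With part (a) of the proposition, these facts give
\begin{equation}\label{eq:theta}
R_1(a)\le\Big(1+\frac{Cu}{K\theta}\Big)\Rh^B(a)+CS\theta+\lambda|a|^2 .
\end{equation}
Let
\[
\theta_*=\max\Big\{\frac u{c_1K},\ \sqrt{\frac{u\Rh^B(a)}{KS}}\Big\}.
\]
If $S\theta_*\le c_0/2$, the grid has a point in $[\theta_*,2\theta_*]$, and \eqref{eq:theta} gives
\[
R_1(a)\le\Rh^B(a)+C\sqrt{\frac{Su}K\Rh^B(a)}+C\frac{Su}K+\lambda|a|^2 .
\]
If $S\theta_*>c_0/2$, the same inequality holds because its right side is at least one.

Since $1/K\le16(p+m)/n$, we have proved \eqref{eq:main} with an extra term $\lambda|a|^2$. The events on which this weaker inequality holds for all $a,k,B$ decrease as $\lambda\downarrow0$, and each has probability at least $1-\eta$. Their intersection gives the theorem.
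\end{proof}

\subsection{Proof of the lower bound}

For general regression it is known that a factor of the mixing time can be unavoidable \citep{Nagaraj}. We need an example whose regressors are the lags of one series and whose filters are stable. Our process consists of rare pulses of length about $m$, at about $\min\{p,m\}$ frequencies. The filter amplifies the frequencies which the sample happens to underrepresent, and echoes each pulse for about $p$ steps.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The process.} Put
\[
r=\lceil m/2\rceil,\quad d=\min\{r,\lceil p/2\rceil\},\quad q=1+\lfloor p/(6r)\rfloor,\quad L=3rq .
\]
Then $pm/4\le dL\le4pm$. For $0\le i<d$, let $\omega_i=2\pi i/d$ and $y_i(t)=(1-|t|/r)_+\cos(\omega_it)$. Take independent variables $\zeta_s,\iota_s$, $s\in\mathbb Z$. Here $\iota_s$ is uniform on $\{0,\dots,d-1\}$, while $\zeta_s$ equals each of $\pm1$ with probability $1/(2L)$ and is zero otherwise. Define
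\[
X_t=\alpha\sum_s\zeta_s\,y_{\iota_s}(t-s),\qquad\alpha^2=\frac M{2\ell^2},\qquad\ell=\lceil C\log n\rceil .
\]
Each pulse has length at most $2r-1\le m$, so $\beta(m)=0$.

\emph{The filters.} Let $\Phi_r(\omega)=r^{-1}|\sum_{j=0}^{r-1}e^{\ii j\omega}|^2$ be the Fej\'er kernel. It has mean one over the circle, lies in $[0,r]$, and is at least $r/4$ for $|\omega|\le1/r$. Put
\[
\psi_i(\omega)=\frac{\Phi_r(\omega-\omega_i)+\Phi_r(\omega+\omega_i)}2,\qquad
\chi_i(\omega)=\frac{\Phi_d(\omega-\omega_i)+\Phi_d(\omega+\omega_i)}{2d}.
\]
Then $\psi_i$ is the Fourier transform of $y_i$, and $\sum_i\chi_i=1$. The numbers $v_{il}=\frac1{2\pi}\int_{-\pi}^\pi\chi_i\psi_l^2$ are nonnegative. They satisfy $\sum_iv_{il}\le r$ and, since $d\le r$, $v_{ii}\ge cr$.

Let $\sigma\in\{0,1\}^d$. The Fej\'er--Riesz theorem gives a real polynomial $g$ of degree less than $d$, with no zero in the closed unit disk, such that
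\[
|g(e^{\ii\omega})|^2=\sum_i(1+\sigma_i)\chi_i(\omega)\in[1,2].
\]
The maximum principle for $g$ and $1/g$ gives $g(0)^2\in[1,2]$. Let
\[
P(z)=\sum_{j=0}^{q-1}\Big(1-\frac1{2q}\Big)^jz^{3rj},\qquad a(z)=\frac{P(z)g(z)}{g(0)} .
\]
The zeros of $P$ lie outside the closed unit disk, and its squared coefficients sum to a number $q'\in[q/4,q]$. Also $a(0)=1$ and $\deg a\le p$. So the coefficients of $a$ define a model in the stability domain.

The sequence $g*y_l$ is supported on $(-r,2r]$. It is bounded by $\sqrt2$, since $\psi_l\ge0$ has mean one. Thus the response $P*g*y_l$ consists of $q$ disjoint scaled copies of it. This response is supported on $(-r,L-r]$, is bounded by $\sqrt2$, and has squared norm $q'\sum_i(1+\sigma_i)v_{il}$.

\emph{The gap.} Let $\mathcal S$ be the set of the $n'=n-p+L-1$ times $s$ for which $s+(-r,L-r]$ meets $\{p+1,\dots,n\}$. Set
\[
U_i=\sum_{s\in\mathcal S}\big(\E[\zeta_s^2v_{i\iota_s}]-\zeta_s^2v_{i\iota_s}\big),\qquad\sigma_i=\mathbf 1\{U_i>0\}.
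\]
The residual sum of squares is at most the total energy of the response to the pulses in $\mathcal S$. Expanding that energy gives
\[
n'R_\infty(a)-(n-p)\Rh(a)\ge\frac{\alpha^2}{g(0)^2}\,Y,\qquad Y=q'\sum_i(1+\sigma_i)U_i-Y' .
\]
Here $Y'=\sum_{s\ne s'}\zeta_s\zeta_{s'}w_{ss'}$, summed over $\mathcal S$, and $w_{ss'}$ is the inner product of the shifted responses $P*g*y_{\iota_s}$ and $P*g*y_{\iota_{s'}}$. We have $|w_{ss'}|\le2L$, and $w_{ss'}=0$ unless $|s-s'|<L$. The choice of $\sigma$ does not involve the signs of the $\zeta_s$. Hence $\E Y'=0$ and $\E Y'^2\le Cn'L$.

Each $U_i$ is a sum of independent centered terms bounded by $r$. Its variance is at least $cn'r^2/(dL)$, which is at least $r^2$ for $n\ge Cpm$. So $\E U_i^4\le4(\E U_i^2)^2$, and H\"older's inequality gives $\E|U_i|\ge\frac12(\E U_i^2)^{1/2}$. Also $\sum_i\E U_i^2\le n'r^2/L$. It follows that
\[
\E Y=\frac{q'}2\sum_i\E|U_i|\ge c\sqrt{n'dL},\qquad\E Y^2\le Cn'dL .
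\]
By the Paley--Zygmund inequality, $Y\ge c\sqrt{npm}$ with probability at least $c$. Since $R_\infty(a)\le2\alpha^2$, $L\le4pm$ and $n\ge Cpm$, on this event
\[
R_\infty(a)-\Rh(a)\ge\alpha^2\,\frac{Y/2-2L}{n-p}\ge c\alpha^2\sqrt{pm/n}.
\]

\emph{The truncation.} For every $\sigma$ we have $e_t(a)^2\le2\alpha^2N_t^2$, where $N_t$ counts the nonzero $\zeta_s$ with $t-s\in(-r,L-r]$. Since $\P(N_t\ge j)\le1/j!$, our choice of $\ell$ ensures two things. With probability at least $1-1/n$, no squared training residual exceeds $M$. And $R_\infty(a)-R_M(a)\le2\alpha^2\E[N_0^2\mathbf 1\{N_0>\ell\}]\le\alpha^2/n$ for every $\sigma$. As $n\ge C$, both losses are absorbed in the constants.
\end{proof}

\section{Application}\label{sec:app}

We illustrate the bound with structural risk minimization. Suppose that $\beta(m)\le e^{1-m/\tau}$ for a known $\tau\ge1$. Take $m=\lceil\tau\log(en^2/\eta)\rceil$, and apply Theorem~\ref{thm:main} at level $\eta/n$ to each order $1\le p\le n-2$. Let $\hat a_p$ be a least-squares fit of order $p$, with training error $\Rh_p$. With probability at least $1-\eta$, for all these orders,
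\[
R_M(\hat a_p)\le\Rh_p+\sqrt{M\delta_p\Rh_p}+M\delta_p,\qquad
\delta_p=\frac{C\tau p\log^4(n/\eta)}n .
\]
Let $\hat p$ minimize the right side. Suppose $X_0$ has finite variance, and let $\sigma_p^2$ be the least mean squared error of an AR$(p)$ forecast. Then $\E\Rh_p\le\sigma_p^2$, and Jensen's inequality gives
\[
\E R_M(\hat a_{\hat p})\le\min_p\big\{\sigma_p^2+\sigma_p\sqrt{M\delta_p}+M\delta_p\big\}+M\eta .
\]
Thus unregularized least squares, with its order chosen by the bound, competes with every order up to $n$ divided by a power of $\log n$.

Standard Gaussian white noise, with $m=1$ and fixed $M$ and $\eta$, shows how the three available bounds compare. The vertices used by \citet{MSS11} include the coefficient vectors of $(1-z)^p$ and $(1+z)^p$ \citep{FM}. These are at Euclidean distance at least $2^p/\sqrt p$, so the expected complexity term is at least $c\,2^p\sqrt{M/(pn)}$. It is small only for $p=O(\log n)$. The bound of \citet{MSS17} is small only for $p=o(\sqrt n)$. Theorem~\ref{thm:main} has $\varepsilon_0\to0$ whenever $p=o(n/\log^3n)$.

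In the interest-rate example of \citet{MSS11}, the loss cap was set above every observed loss. That is the case $k=0$ of Corollary~\ref{cor}(i). Because our bound is simultaneous in $M$, the cap may be chosen in this way after the data have been seen. We have not computed our constants, so we make no numerical claim about that series.

\section{Discussion}\label{sec:disc}

Up to logarithms, the worst-case excess of truncated risk over the least-squares training error of AR$(p)$ models is $M\sqrt{pm/n}$. The overlap between successive lag windows does not cost a second factor of $p$. Stability of the fitted model is not needed for this rate, and by Theorem~\ref{thm:lower} it does not improve the rate either.

Three questions remain. The logarithmic factors in the upper and lower bounds do not match. We do not know whether $k$ can be removed from Corollary~\ref{cor}(i), since frequent truncation destroys the quadratic structure which our proof uses. Finally, like its predecessors, the bound requires a known upper bound on $\beta(m)$, and it would be useful to replace this by a quantity computed from the sample.

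\begin{thebibliography}{99}

\bibitem[Ab\'el\`es et al.(2024)]{ACN}
B.~Ab\'el\`es, E.~Clerico, and G.~Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. arXiv:2406.12600, 2024.

\bibitem[Basu and Michailidis(2015)]{BM}
S.~Basu and G.~Michailidis. Regularized estimation in sparse high-dimensional time series models. \emph{Annals of Statistics}, 43:1535--1567, 2015.

\bibitem[Bhaskara et al.(2023)]{BMV}
A.~Bhaskara, S.~Mahabadi, and A.~Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

\bibitem[Fam and Meditch(1978)]{FM}
A.~T. Fam and J.~S. Meditch. A canonical parameter space for linear systems design. \emph{IEEE Transactions on Automatic Control}, 23:454--458, 1978.

\bibitem[Goldenshluger and Zeevi(2001)]{GZ}
A.~Goldenshluger and A.~Zeevi. Nonasymptotic bounds for autoregressive time series modeling. \emph{Annals of Statistics}, 29:417--444, 2001.

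\bibitem[Hazan and Karnin(2016)]{HK}
E.~Hazan and Z.~Karnin. Volumetric spanners: an efficient exploration basis for learning. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Hoffmann-J{\o}rgensen(1974)]{HJ}
J.~Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Mathematica}, 52:159--186, 1974.

\bibitem[Kuznetsov and Mohri(2017)]{KM}
V.~Kuznetsov and M.~Mohri. Generalization bounds for non-stationary mixing processes. \emph{Machine Learning}, 106:93--117, 2017.

\bibitem[Maronna(1976)]{Maronna}
R.~A. Maronna. Robust $M$-estimators of multivariate location and scatter. \emph{Annals of Statistics}, 4:51--67, 1976.

\bibitem[McDonald et al.(2011)]{MSS11}
D.~J. McDonald, C.~R. Shalizi, and M.~Schervish. Generalization error bounds for stationary autoregressive models. arXiv:1103.0942, 2011.

\bibitem[McDonald et al.(2017)]{MSS17}
D.~J. McDonald, C.~R. Shalizi, and M.~Schervish. Nonparametric risk bounds for time-series forecasting. \emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1212.0463.

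\bibitem[Meir(2000)]{Meir}
R.~Meir. Nonparametric time series prediction through adaptive model selection. \emph{Machine Learning}, 39:5--34, 2000.

\bibitem[Minsker(2018)]{Minsker}
S.~Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Annals of Statistics}, 46:2871--2903, 2018.

\bibitem[Mohri and Rostamizadeh(2009)]{MR}
M.~Mohri and A.~Rostamizadeh. Rademacher complexity bounds for non-i.i.d. processes. In \emph{Advances in Neural Information Processing Systems 21}, pages 1097--1104, 2009.

\bibitem[Nagaev(2000)]{Nagaev}
S.~V. Nagaev. On probability and moment inequalities for dependent random variables. \emph{Teoriya Veroyatnostei i ee Primeneniya}, 45:194--202, 2000.

\bibitem[Nagaraj et al.(2020)]{Nagaraj}
D.~Nagaraj, X.~Wu, G.~Bresler, P.~Jain, and P.~Netrapalli. Least squares regression with Markovian data: fundamental limits and algorithms. In \emph{Advances in Neural Information Processing Systems 33}, 2020.

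\bibitem[Oliveira(2016)]{Oliveira}
R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166:1175--1194, 2016.

\bibitem[Tropp(2012)]{Tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[Xiao and Wu(2012)]{XW}
H.~Xiao and W.~B. Wu. Covariance matrix estimation for stationary time series. \emph{Annals of Statistics}, 40:466--493, 2012.

\bibitem[Yu(1994)]{Yu}
B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability}, 22:94--116, 1994.

\bibitem[Ziemann et al.(2023)]{Ziemann}
I.~Ziemann, S.~Tu, G.~J. Pappas, and N.~Matni. The noise level in linear regression with dependent data. arXiv:2305.11165, 2023.

\end{thebibliography}
\end{document}
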